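\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\trr}{\mathcal{TR}}
\newcommand{\nsh}{n_{\mathrm{SH}}}
\newcommand{\bai}{\cA_{\mathrm{BAI}}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}

\title{A Short Proof of the Regret Bound for\\ Trajectory-Aware Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
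\maketitle

\begin{abstract}
Trust region--based Bayesian optimization has to decide which of several local searches deserves the evaluation budget.
Namura and Takemori make this decision by sequential halving on extrapolated losses, and state that $O(\log N)$ out of $N$ evaluations suffice to obtain the regret bound of the best region.
We give a short, elementary proof of their bound.
It rests on two facts about the extrapolation weights after $t$ evaluations: their sum is $1+O(1/t)$, and the sum of their squares is $O(1/t)$.
No best-arm identification theorem, no extension or scaling theorem for kernels, and no parametric model of the losses is needed.
The original statement requires two qualifications.
The bandit noise model on which its proof relies must be assumed, and the hidden constant depends on how well the local length scale fits the objective.
A one-dimensional example shows that the statement is false if either qualification is simply dropped.
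The first one can be removed by periodically restarting the local searches.
\end{abstract}

\section{Introduction}
Bayesian optimization (BO) minimizes a costly function with the help of a kernel model.
One length scale rarely suits the whole domain, so methods such as TuRBO \citep{eriksson} fit separate models in several trust regions (TRs).
The evaluations must then be shared among the regions.

\citet{nt} treat this as a best-arm identification (BAI) problem.
They extrapolate the losses of each region by ridge regression, discard regions by sequential halving (SH) during $\nsh$ evaluations, and give the rest of the budget $N$ to the survivor.
Their main theorem states that, with suitable parameters and $\nsh=O(\log N)$, the expected simple regret satisfies
\begin{equation}\label{eq:goal}
R_N(\bai)=\widetilde O\Big(\big(\alpha/\alpha^{(j_*)}\big)^{D/2}\,U_{N-\nsh}\Big).
\end{equation}
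Here $D$ is the dimension, $\alpha$ is the global length scale, $\alpha^{(j_*)}$ is the length scale of the optimal region, and $U_N$ is the usual bound for a single global model.

Their proof, the only one we know of, imports its two main steps.
The error probability of SH is taken from \citet[Theorem 4.4]{tug}, which requires the mean losses to follow a power-law model.
The length-scale factor comes from a norm comparison that is derived from \citet[Theorems 10.46 and 10.47]{wendland} and \citet[Theorem 1]{ls}.

In this work, we replace both steps by direct calculations.
The main observation is that the regression does not have to predict a trajectory correctly.
It behaves like an average, and therefore recovers the limit of \emph{any} convergent sequence of mean losses.

Read word for word, the original theorem is false, so we say at the outset what is proved.
We prove Eq.~\eqref{eq:goal} for the same algorithm, with a logarithmic $\nsh$, for every dimension and smoothness, subject to two qualifications.
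First, we assume that the losses fluctuate in a subgaussian way around their means.
The original proof relies on this when it applies the BAI theorem, but does not list it as a hypothesis.
Second, the constant in $\widetilde O$ contains an explicit number $\kappa_{j_*}$ that depends on the objective and the local kernel, though not on $N$ or $\alpha$.

The paper makes three contributions.
\begin{itemize}
\item We give an elementary proof of Eq.~\eqref{eq:goal}, with an explicit leading constant and without the power-law assumption (Section~\ref{sec:main} and Appendix~\ref{apx:proof}).
\item We show by counterexample that neither qualification can simply be dropped (Section~\ref{sec:limits}).
\item We show that the original hypotheses alone suffice if the local optimizers are restarted periodically during SH (Section~\ref{sec:restart}).
\end{itemize}

\section{Related Works}
\subsection{Length Scales in Bayesian Optimization}
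For Mat\'ern kernels with length scales $\alpha\le\alpha'$, \citet{bull} showed that $\|g\|_{k_{\alpha'}}\ge(\alpha/\alpha')^{D/2}\|g\|_{k_\alpha}$.
\citet{berkenkamp} used this inequality to handle unknown hyperparameters.
The norm comparison of \citet{nt} uses the reverse inequality, which does not hold with a uniform constant.
Our substitute passes through the $L^2$ norm by means of the classical Schur test.
Describing the length scale of a function by a rescaled Sobolev norm, as our $\kappa_j$ does, is a familiar device; see, e.g., \citet{sanz}.

\subsection{Non-Stationary Best Arm Identification}
SH is due to \citet{karnin}.
BAI for arms that improve with use was studied under parametric models by \citet{cella} and \citet{tug}, and without such models by \citet{mussi}.
The closest work to our argument is that of \citet{jamieson}, who analyze SH for non-stochastic losses assuming only that each loss sequence converges.
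We carry their viewpoint over to noisy ridge extrapolation.
Proving consistency of a linear estimator from conditions on its weights is also an old idea \citep{stone}, as is the use of restarts to remove heavy tails \citep{luby}.

\section{Preliminaries}
We follow the setting of \citet{nt}.
The goal is to find a minimizer $\bfx_*$ of a function $f$ on $\Omega=[0,1]^D$.
A query at $\bfx$ returns $f(\bfx)+\epsilon$, where the noise variables are i.i.d.\ and $R$-subgaussian with $R>0$.

\subsection{Kernels and Information Gain}
Fix $\nu>0$ and write the Mat\'ern-$\nu$ kernel with length scale $\alpha$ as $k_\alpha(\bfx,\bfx')=\phi((\bfx-\bfx')/\alpha)$.
The function $\phi$ is continuous, nonnegative and integrable, and $\phi(0)=1$.
We put $\omega=(\int_{\RR^D}\phi)^{1/2}$, which depends only on $\nu$ and $D$.
The reproducing kernel Hilbert space (RKHS) of a kernel $k$ on a set $X$ is denoted by $\cH_k(X)$, and its norm by $\|\cdot\|_k$.
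The reproducing property gives $|f|\le\|f\|_{k_\alpha}$.

For a fixed $\tilde\lambda>0$, the maximal information gain is
\[
\gamma_i(k,X)=\sup_{\bfx_1,\dots,\bfx_i\in X}\tfrac12\log\det\big(I+\tilde\lambda^{-2}(k(\bfx_a,\bfx_b))_{a,b\le i}\big).
\]
It is positive and nondecreasing in $i$.
For fixed $\nu$, $D$, $\alpha$ and $\tilde\lambda$, it is known that
\begin{equation}\label{eq:gamma}
\gamma_i(k_\alpha,\Omega)=O\big(i^{D/(2\nu+D)}\big)
\end{equation}
\citep[Corollary 7]{janz}.
Our main proof needs Eq.~\eqref{eq:gamma} only to see that the local regrets tend to zero, a fact that the original proof also uses.

\subsection{BAI-based Algorithm}
Compact regions $\trr^{(1)},\dots,\trr^{(m)}$, $m\ge2$, cover $\Omega$.
Let $f^{(j)}$ be the restriction of $f$ to $\trr^{(j)}$, let $f_*^{(j)}$ be its minimum, and let $j_*$ be the index of the region containing $\bfx_*$.
Each region, or arm, has an optimizer $\cA^{(j)}$ that sees only its own history.
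We may therefore generate the entire run $(\bfx^{(i,j)},y^{(i,j)})_{i\ge1}$ of every arm in advance, and let the algorithm reveal an initial segment of it.

Fix $\lambda>0$ and exponents $0=\rho_1<\dots<\rho_d<1/2$, and let $\bfz(\tau)=(\tau^{-\rho_1},\dots,\tau^{-\rho_d})^\top$.
After $t$ evaluations of arm $j$, the ridge prediction of its loss at a horizon $\tilde T$ is
\begin{equation}\label{eq:ridge}
\tilde f_t^{(j)}=\sum_{i=1}^t w_i\,y^{(i,j)},\qquad
w_i=\bfz(\tilde T)^\top V_t^{-1}\bfz(i),\qquad
V_t=\lambda I+\sum_{i=1}^t\bfz(i)\bfz(i)^\top .
\end{equation}

SH starts with $A_1=\{1,\dots,m\}$ and has $L=\lceil\log_2m\rceil$ rounds.
In round $r$, each arm of $A_r$ receives $\lfloor\nsh/(|A_r|L)\rfloor$ further evaluations, and the $\lceil|A_r|/2\rceil$ arms with the lowest predictions form $A_{r+1}$.
The arms compared in round $r$ have thus been evaluated a deterministic number $t_r$ of times, where
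\[
\lfloor\nsh/(mL)\rfloor=t_1\le\dots\le t_L\le\nsh .
\]
The last arm $\hat\jmath$ receives the remaining budget.
Its optimizer may either continue or start afresh, and we cover both cases.
We call this algorithm $\bai$.
Its expected simple regret is $R_N(\bai)=\EE[f(\hat\bfx)-f(\bfx_*)]$, where $\hat\bfx$ is its last query.

\section{Theoretical Analysis}
This section states the results. All proofs are in Appendix~\ref{apx}.

\subsection{Assumptions}
Let $k^{(j)}=k_{\alpha^{(j)}}$ be the kernel of region $j$, and let $R_i^{(j)}=\EE f(\bfx^{(i,j)})-f_*^{(j)}$ be the regret of $\cA^{(j)}$. Define
\[
U_i=\sqrt{\frac{\gamma_i(k_\alpha,\Omega)}{i}}\,\big(\|f\|_{k_\alpha}+R\big),\qquad
U_i^{(j)}=\sqrt{\frac{\gamma_i(k^{(j)},\trr^{(j)})}{i}}\,\big(\|f^{(j)}\|_{k^{(j)}}+R\big).
\]

\begin{assumption}[\citealp{nt}]\label{as:nt}
The following hold for every $j$.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
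\item $f\in\cH_{k_\alpha}(\Omega)$, $f^{(j)}\in\cH_{k^{(j)}}(\trr^{(j)})$, and $\alpha\le\alpha^{(j)}$.
\item $R_i^{(j)}=\widetilde O(U_i^{(j)})$. That is, $R_i^{(j)}\le\Lambda_iU_i^{(j)}$ for all $i$, where $\Lambda_i$ is nondecreasing in $i$ and polylogarithmic in $i$ and the RKHS norms.
\item As a function of $i$, $R_i^{(j)}$ is a linear combination of the powers $(1+i)^{-\rho_s}$.
\item For a constant $C$, $\|f^{(j)}\|_{k^{(j)}}+R\le C\|f^{(j)}\|_{k^{(j)}}$ and $\|f\|_{k_\alpha}+R\le C\|f\|_{k_\alpha}$.
\item $f_*^{(j)}\ne f_*^{(j')}$ for all $j'\neq j$.
\end{enumerate}
\end{assumption}

Their remaining condition concerns the parameters: $\tilde T$ is large, $\nsh$ is of order $\beta\log N$ for some $\beta>1/2$, and $t_1\ge d$.
Our upper bounds never use the loss model (A3).

Assumption~\ref{as:nt} restricts the optimizers only through their mean losses.
The BAI theorem invoked in the original proof concerns a bandit model in which each loss is its mean plus fresh subgaussian noise.
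We need only the following consequence of that model.

\begin{assumption}[Bandit noise]\label{as:noise}
Let $\xi^{(i,j)}=y^{(i,j)}-\EE y^{(i,j)}$.
There is $\sigma>0$ such that, for all $j$, $t$ and $u\in\RR^t$,
\[
\EE\exp\Big(\sum_{i=1}^tu_i\xi^{(i,j)}\Big)\le\exp\big(\sigma^2\|u\|^2/2\big).
\]
\end{assumption}

This holds if the $\xi^{(i,j)}$ of each arm are independent and $\sigma$-subgaussian, or are $\sigma$-subgaussian conditionally on the past.

\subsection{Main Theoretical Results}\label{sec:main}
A Mat\'ern RKHS contains the same functions at every length scale.
Hence (A1) does not say that $\alpha^{(j)}$ is a suitable length scale for $f^{(j)}$.
We measure the fit by
\[
\kappa_j=\frac{(\alpha^{(j)})^{D/2}\,\|f^{(j)}\|_{k^{(j)}}}{\|f\|_{L^2(\Omega)}} .
\]
This number is finite, since $f$ is continuous and, by (A4), nonzero.
It does not involve $\alpha$, and it stays bounded when $f^{(j)}$ is a fixed shape dilated to the scale $\alpha^{(j)}$.
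Indeed, if $\trr^{(j)}=\mathbf c+\alpha^{(j)}Q$ and $f(\mathbf c+\alpha^{(j)}\,\cdot\,)$ is a multiple of a profile $g$ on $Q$, then a change of variables gives $\kappa_j\le\|g\|_{k_1}/\|g\|_{L^2(Q)}$, whatever $f$ does elsewhere.

\begin{proposition}\label{prop:norm}
Under Assumption~\ref{as:nt}, $\|f^{(j)}\|_{k^{(j)}}\le\omega\kappa_j\,(\alpha/\alpha^{(j)})^{D/2}\,\|f\|_{k_\alpha}$ for every $j$.
\end{proposition}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:nt} and~\ref{as:noise}, where (A3) may be omitted, and fix any $\lambda>0$ and $\beta>1/2$.
There is a constant $c>0$, depending on the problem but not on $N$, such that whenever $N\ge2$, $c\log N\le\nsh<N$ and $\tilde T\ge t_L$,
\begin{equation}\label{eq:main}
R_N(\bai)\le\sqrt2\,C\omega\kappa_{j_*}\,\Lambda_N\,\Big(\frac{\alpha}{\alpha^{(j_*)}}\Big)^{D/2}U_{N-\nsh}+N^{-\beta}.
\end{equation}
In particular, Eq.~\eqref{eq:goal} holds as $N\to\infty$ with $\nsh=\lceil c\log N\rceil$.
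\end{theorem}

The condition $\tilde T\ge t_L$ holds for every $\tilde T\ge\nsh$.
It also holds for the horizon proposed by \citet{nt}, namely the total number of evaluations given to the selected arm.

\subsection{Necessity of the Two Qualifications}\label{sec:limits}

\begin{proposition}\label{prop:counter}
Let $D=1$, $\nu=1/2$, $f(x)=x$, $\trr^{(1)}=[0,\frac12]$ and $\trr^{(2)}=[\frac12,1]$, with standard Gaussian noise.
Let $\alpha=1$ and $\alpha^{(1)}=\alpha^{(2)}=\ell\ge1$, and let $1/4$ be one of the exponents $\rho_s$.
\begin{enumerate}[label=(\alph*)]
\item We have $\ell/4\le\|f^{(j)}\|_{k^{(j)}}^2\le2\ell$ for $j=1,2$.
\item There are optimizers satisfying Assumptions~\ref{as:nt} and~\ref{as:noise}, with $C$, $\sigma$ and $\Lambda_i$ independent of $\ell$ and $i$, such that $R_N(\bai)\ge\frac12(1+N)^{-1/4}$ for all $\lambda$, $\tilde T$ and $\nsh$.
\item There are optimizers satisfying Assumption~\ref{as:nt} such that $R_N(\bai)\ge\frac1{26}(1+\nsh)^{-1/4}$ for all $\lambda$, $\tilde T$ and $\nsh$ with $t_1\ge d$.
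\end{enumerate}
\end{proposition}

The norm comparison of \citet{nt} is Proposition~\ref{prop:norm} with $\omega\kappa_j$ replaced by a constant independent of $f$ and the length scales.
It would give $\|f^{(j)}\|_{k^{(j)}}=O(\ell^{-1/2})$, which contradicts (a).

In this example, $U_{N-\nsh}$ does not depend on $\ell$, and it is $O(N^{-1/4})$ for $\nsh\le N/2$ by Eq.~\eqref{eq:gamma}.
In (b), the regret therefore exceeds $(\alpha/\alpha^{(j_*)})^{D/2}U_{N-\nsh}$ by a factor of order at least $\sqrt\ell$.
Taking $\ell=N$ shows that Eq.~\eqref{eq:goal} cannot hold uniformly in the length scales, whatever logarithms are hidden.
In (c), a budget $\nsh=O(\log N)$ leaves a regret of order at least $(\log N)^{-1/4}$.
Under Assumption~\ref{as:nt} alone, Eq.~\eqref{eq:goal} thus fails even for one fixed problem.

\section{Extension to Optimizers without Concentration}\label{sec:restart}
The failure in Proposition~\ref{prop:counter}(c) is caused by an optimizer that occasionally stalls for the whole SH phase.
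Restarts prevent this.
Consider the variant of $\bai$ in which, during SH, each $\cA^{(j)}$ begins a new independent run in its region after every $q$ of its own evaluations.
Eq.~\eqref{eq:ridge} is applied to the concatenated losses, and the selected optimizer starts afresh on the remaining budget.

\begin{corollary}\label{cor:restart}
Suppose only Assumption~\ref{as:nt}, where (A3) may be omitted.
For every sufficiently large $q$, fixed independently of $N$, the conclusion of Theorem~\ref{thm:main} holds for this variant.
\end{corollary}

\section{Conclusions}
The regret bound for BAI-guided allocation follows from two estimates on the ridge weights, a union bound, and elementary kernel inequalities.
Identification needs mean losses that converge and observations that concentrate, but it does not need a correct trajectory model.
The factor $(\alpha/\alpha^{(j_*)})^{D/2}$ is a real gain over the global bound when the local length scale fits the objective, that is, when $\kappa_{j_*}$ is bounded.

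\appendix
\section{Detailed Proofs}\label{apx}
Section~\ref{apx:proof} contains the whole proof of Theorem~\ref{thm:main}.
The later sections treat the counterexamples and the restarted variant.
Throughout, $B=\|f\|_{k_\alpha}$ and $\Delta=\min_{j\ne j_*}f_*^{(j)}-f(\bfx_*)$, which is positive by (A5).

\subsection{Proof of the Main Theoretical Results}\label{apx:proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Let $g=\int_\Omega f(\bfx)k_\alpha(\cdot,\bfx)\,d\bfx\in\cH_{k_\alpha}(\Omega)$.
Since $k_\alpha\ge0$ and $2f(\bfx)f(\bfx')\le f(\bfx)^2+f(\bfx')^2$,
\[
\|g\|_{k_\alpha}^2=\iint_{\Omega^2}f(\bfx)f(\bfx')k_\alpha(\bfx,\bfx')\,d\bfx\,d\bfx'\le\omega^2\alpha^D\|f\|_{L^2}^2 .
\]
Thus $\|f\|_{L^2}^2=\langle f,g\rangle_{k_\alpha}\le B\omega\alpha^{D/2}\|f\|_{L^2}$.
Insert $\|f\|_{L^2}\le\omega\alpha^{D/2}B$ into the definition of $\kappa_j$.
\end{proof}

The next lemma is the key step. It says that the ridge prediction behaves like an average.

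\begin{lemma}\label{lem:weights}
There is $K$, depending only on $\lambda$ and $\rho_1,\dots,\rho_d$, such that for all $1\le t\le\tilde T$,
\[
\sum_{i=1}^tw_i^2\le\frac Kt,\qquad\Big|\sum_{i=1}^tw_i-1\Big|\le\frac{\lambda K}t .
\]
\end{lemma}
\begin{proof}
Let $S=\operatorname{diag}(t^{\rho_1},\dots,t^{\rho_d})$, so that $S\bfz(\tau)=\bfz(\tau/t)$.
Since all $\rho_s<1/2$, we have $S^2/t\to0$, and the entries of $\bfz\bfz^\top$ are monotone and integrable on $(0,1]$.
Their Riemann sums therefore converge, and
\[
M_t:=\frac{SV_tS}t=\frac{\lambda S^2}t+\frac1t\sum_{i=1}^t\bfz(i/t)\bfz(i/t)^\top\ \longrightarrow\ \int_0^1\bfz(u)\bfz(u)^\top du .
\]
Each $M_t$ is positive definite.
So is the limit, because distinct powers are linearly independent.
Hence $K:=d\sup_t\|M_t^{-1}\|$ is finite.
Write $\bfz(\infty)=(1,0,\dots,0)^\top$.
As $\|\bfz(u)\|^2\le d$ for $u\in[1,\infty]$,
\[
\big|\bfz(\tau)^\top V_t^{-1}\bfz(\tau')\big|=\tfrac1t\big|\bfz(\tau/t)^\top M_t^{-1}\bfz(\tau'/t)\big|\le K/t\qquad\text{for }\tau,\tau'\in[t,\infty].
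\]
Both claims follow, since $\sum_i\bfz(i)\bfz(i)^\top=V_t-\lambda I$ and $\bfz(\tau)^\top\bfz(\infty)=1$ give
\[
\sum_iw_i^2\le\bfz(\tilde T)^\top V_t^{-1}\bfz(\tilde T),\qquad
\sum_iw_i=1-\lambda\,\bfz(\tilde T)^\top V_t^{-1}\bfz(\infty).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Identification.}
Substituting $y^{(i,j)}=f_*^{(j)}+R_i^{(j)}+\xi^{(i,j)}$ into Eq.~\eqref{eq:ridge}, and using Lemma~\ref{lem:weights} and the Cauchy--Schwarz inequality, we get for $t\le\tilde T$
\begin{equation}\label{eq:error}
\big|\tilde f_t^{(j)}-f_*^{(j)}\big|\le\frac{\lambda KB}t+\Big(\frac Kt\sum_{i=1}^t\big(R_i^{(j)}\big)^2\Big)^{1/2}+\Big|\sum_{i=1}^tw_i\xi^{(i,j)}\Big| .
\end{equation}
By (A2) and Eq.~\eqref{eq:gamma}, $R_i^{(j)}\to0$.
So there is $t_0$, independent of $N$ and $\tilde T$, such that the first two terms total at most $\Delta/4$ for all $j$ and all $t\ge t_0$.
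The weights are deterministic, so Assumption~\ref{as:noise} and the Chernoff bound show that the third term reaches $\Delta/4$ with probability at most $2e^{-bt}$, where $b=\Delta^2/(32K\sigma^2)$.

If the left side of Eq.~\eqref{eq:error} is below $\Delta/2$ for all $j$ and all $t\in\{t_1,\dots,t_L\}$, then $j_*$ ranks first in every round and is selected.
For $t_1\ge t_0$, a union bound thus gives $\Pr[\hat\jmath\ne j_*]\le2mLe^{-bt_1}$.
Since $t_1\ge c\log N/(mL)-1$ and $N\ge2$, a large enough $c$ ensures both $t_1\ge t_0$ and $2B\Pr[\hat\jmath\ne j_*]\le N^{-\beta}$.

\emph{Optimization.}
Put $n=N-\nsh$.
The run of the selected optimizer ends at a deterministic step $n'\in[n,N]$.
Regret always lies in $[0,2B]$, so splitting on the event $\{\hat\jmath=j_*\}$ gives
\begin{equation}\label{eq:split}
R_N(\bai)\le R_{n'}^{(j_*)}+2B\Pr[\hat\jmath\ne j_*]\le\Lambda_NU_{n'}^{(j_*)}+N^{-\beta}.
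\end{equation}
The map $\bfx\mapsto(\alpha/\alpha^{(j_*)})\bfx$ sends $\Omega$ into itself and turns Gram matrices of $k^{(j_*)}$ into Gram matrices of $k_\alpha$.
Also, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality).
Using blocks of size at most $n$, we obtain
\[
\gamma_{n'}(k^{(j_*)},\trr^{(j_*)})\le\gamma_{n'}(k_\alpha,\Omega)\le\lceil n'/n\rceil\,\gamma_n(k_\alpha,\Omega)\le(2n'/n)\,\gamma_n(k_\alpha,\Omega).
\]
Together with (A4) and Proposition~\ref{prop:norm}, this gives
$U_{n'}^{(j_*)}\le\sqrt2\,C\omega\kappa_{j_*}(\alpha/\alpha^{(j_*)})^{D/2}U_n$,
and Eq.~\eqref{eq:main} follows from Eq.~\eqref{eq:split}.
Finally, $U_n\ge R\sqrt{\gamma_1(k_\alpha,\Omega)/N}$ and $\beta>1/2$, so $N^{-\beta}=o(U_n)$.
This proves Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of the Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
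(a) Here $k_\ell(x,x')=e^{-|x-x'|/\ell}$.
Its RKHS on an interval $[u,v]$ is the Sobolev space $H^1$ with the norm
\begin{equation}\label{eq:ou}
\|g\|_{k_\ell}^2=\frac{g(u)^2+g(v)^2}2+\frac12\int_u^v\Big(\ell\,g'^2+\frac{g^2}\ell\Big).
\end{equation}
To check this, let $h=k_\ell(\cdot,x)$.
Then $\ell g'h'+gh/\ell$ equals $(gh)'$ to the left of $x$ and $-(gh)'$ to the right, so the inner product of $g$ and $h$ is $g(x)$.
For $g=f^{(j)}$, the derivative term in Eq.~\eqref{eq:ou} is $\ell/4$, and the other terms total at most $1$.
This proves (a).

The optimizers in (b) and (c) will all have $R_i^{(j)}=\frac12(1+i)^{-1/4}$.
We first verify Assumption~\ref{as:nt} for any such optimizers.
Conditions (A1), (A3) and (A5) are immediate, and (A4) holds with $C=3$ because $R=1$ and all the norms are at least $1/2$.

For (A2), let $p=\lfloor\sqrt i\rfloor$ and take $p$ points in $\trr^{(j)}$ with spacing $1/(2p)$.
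Their Gram matrix is the Toeplitz matrix $(\varrho^{|a-a'|})_{a,a'}$ with $\varrho=e^{-1/(2p\ell)}$.
Its eigenvalues are at least the minimum of its symbol, which is
\[
\min_\vartheta\frac{1-\varrho^2}{1-2\varrho\cos\vartheta+\varrho^2}=\frac{1-\varrho}{1+\varrho}=\tanh\frac1{4p\ell}\ge\frac1{8p\ell}.
\]
Repeating each point $p$ times uses $p^2\le i$ points and multiplies these $p$ eigenvalues by $p$.
By $p\ge\sqrt i/2$, $\ell\ge1$ and concavity of the logarithm,
\[
\gamma_i(k_\ell,\trr^{(j)})\ge\frac p2\log\Big(1+\frac1{8\tilde\lambda^2\ell}\Big)\ge\frac{\sqrt i}{4\ell}\log\Big(1+\frac1{8\tilde\lambda^2}\Big).
\]
With (a), this gives $U_i^{(j)}\ge c_0\,i^{-1/4}$, where $c_0>0$ depends only on $\tilde\lambda$.
Hence (A2) holds with $\Lambda_i=1/(2c_0)$.

(b) Let $\cA^{(j)}$ query $x^{(i,j)}=\frac{j-1}2+\frac12(1+i)^{-1/4}$.
The queries are deterministic, so Assumption~\ref{as:noise} holds with $\sigma=1$.
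Each of the first $N$ queries of either arm has regret at least $\frac12(1+N)^{-1/4}$.

(c) Let $\cA^{(j)}$ draw an integer $\theta_j\ge0$ with $\Pr[\theta_j\ge i]=(1+i)^{-1/4}$, independently of everything else.
It queries the right endpoint of its region while $i\le\theta_j$, and the left endpoint afterwards.
Then $R_i^{(j)}=\frac12(1+i)^{-1/4}$, as required.

Conditionally on the event $\{\theta_1\ge\nsh,\ \theta_2=0\}$, both arms query $x=1/2$ throughout the single round of SH.
Their predictions are then independent Gaussian variables with the same law.
The variance $\sum_{i\le t_1}w_i^2$ is positive: as a function of $i$, $w_i$ is a nonzero combination of $d$ distinct powers, so it has at most $d-1<t_1$ positive zeros by Descartes' rule of signs.
Arm $2$ is therefore selected with conditional probability $1/2$, and in that case the regret is at least $1/2$.
Thus
\[
R_N(\bai)\ge\tfrac14\big(1-2^{-1/4}\big)(1+\nsh)^{-1/4}\ge\tfrac1{26}(1+\nsh)^{-1/4}.\qedhere
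\]
\end{proof}

\begin{remark}
For $D=1$ and $\nu=1/2$ we have $\omega^2=2$, and Eq.~\eqref{eq:ou} gives $\omega^2\alpha\|f\|_{k_\alpha}^2\to\|f\|_{L^2}^2$ as $\alpha\to0$ for every $f$ in the RKHS.
In this case, $\omega\kappa_j$ is the smallest constant for which Proposition~\ref{prop:norm} holds for all $\alpha\le\alpha^{(j)}$.
\end{remark}

\subsection{Proof of the Extension}

\begin{proof}[Proof of Corollary~\ref{cor:restart}]
Only the identification step changes.
In Eq.~\eqref{eq:error}, the sequence $R_i^{(j)}$ is replaced by the periodic extension of its first $q$ terms.
For $t\ge q$, the second term is then at most $\big(\frac{2K}q\sum_{i\le q}(R_i^{(j)})^2\big)^{1/2}$, which is below $\Delta/8$ for all $j$ once $q$ is large.
For such a $q$, the first two terms again total at most $\Delta/4$ for all large $t$.

It remains to verify Assumption~\ref{as:noise} for the concatenated losses.
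Fix $j$ and $u\in\RR^t$.
A run occupying the index set $J$ contributes to $\sum_iu_if(\bfx^{(i,j)})$ a term of absolute value at most $B\sqrt q\,(\sum_{i\in J}u_i^2)^{1/2}$.
The runs are independent, so by Hoeffding's lemma the centered sum is $B\sqrt q\,\|u\|$-subgaussian.
The weighted sum of the observation noise is $R\|u\|$-subgaussian.
By H\"older's inequality, subgaussian parameters add even for dependent variables.
Hence Assumption~\ref{as:noise} holds with $\sigma=R+B\sqrt q$.
\end{proof}

\subsection{Scope of the Theoretical Analysis}
Two elementary steps of our proof come from \citet{nt}: the split in Eq.~\eqref{eq:split}, and the contraction of the domain that compares information gains.
Lemma~\ref{lem:weights} and Eq.~\eqref{eq:error} take the place of the imported BAI theorem, and Proposition~\ref{prop:norm} takes the place of the extension, restriction and scaling theorems.

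The analysis has the following limits.
(i) As in the original proof, the constant in $\nsh=O(\log N)$ depends on the problem, in particular on the gap $\Delta$.
(ii) Our error exponent uses only the smallest gap and a non-explicit $K$. We do not recover the finer complexity terms of \citet{tug}, which Eq.~\eqref{eq:goal} does not involve.
(iii) Like the original theorem, ours concerns fixed regions and raw losses, and does not cover the moving regions and preprocessed histories of the implemented method.
(iv) The optimizers in Proposition~\ref{prop:counter} are artificial. They show what the stated hypotheses allow, and have no bearing on the experiments of \citet{nt}.

\end{document}
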